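# Outnumbering Coordinated Attacks on Contextual Bandits: How Many Users Does It Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommendation system serves $L$ users. Most share one contextual bandit with $S$ contexts, $A$ actions and bounded rewards, while an $\alpha$-fraction collude against the learner. Kwon, Efroni, Caramanis and Mannor (2022) showed that with polynomially many users, finding an $\epsilon$-optimal policy takes $\tilde\Omega(\min(S,A)\,\alpha^2/\epsilon^2)$ interactions per user. They noted that $L\gg A^S$ users remove the factor $\min(S,A)$. We ask how many users it really takes. The smallest possible budget, $\Theta(\alpha^2/\epsilon^2)$ per user, turns out to be reached at
$$\log L=\tilde\Theta\big(\min\{A,\ \sqrt S,\ \alpha/\epsilon\}\big),$$
and we determine the corresponding threshold for every larger budget. Our algorithm reduces the data to a short list of policies and then tests the list. Algorithms whose actions ignore past rewards can need $\exp(\Omega(S))$ users where ours needs $\exp(\tilde O(\sqrt S))$.

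## 1 Introduction

A platform that pools feedback across users can ask very little of each of them. Kwon et al. (2022) showed that a small coalition of fake users takes much of this benefit away: the number of interactions needed from *each* user grows with the size of the problem. Their lower bound covers populations of polynomial size. We study what happens beyond that range.

**Problem Setup.** There are $L$ users, and the learner interacts $N$ times with each. Good users draw contexts and rewards from a common, unknown contextual bandit. An unknown $\alpha$-fraction of users report whatever they like. The learner must return a policy that is $\epsilon$-optimal for the good users.

**Goal of the Paper.** We want the least $L$ that makes a given budget $N$ sufficient. The fraction $\alpha$ stays fixed as $L$ grows, so the attack is never diluted. The obvious way to use extra users is to try every policy on each block of about $\log_A L$ contexts. This suggests that the per-user cost falls like $S/\log L$, so that $\exp(\Omega(S))$ users are needed to remove the dependence on $S$. We show that far fewer suffice.

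**Main Results.** Put $r=\alpha/\epsilon$ and $\ell=\log(SA/\epsilon)$. Write the budget as $N=\kappa r^2$, and define
$$H(\kappa)=\min\Big\{\frac A\kappa,\ \sqrt{\frac S\kappa},\ r\Big\}.$$

- **Robust Algorithm:** Once $\kappa$ exceeds an absolute constant, $\log L=O(\ell+\ell^2H(\kappa))$ suffices (Theorem 5.1).
- **Fundamental Limits:** It is necessary that $\log L\ge\Omega(H(\kappa))-O(1)$. If $\kappa$ is below an absolute constant, no population suffices (Theorem 4.1).
- **Source of the Gain:** The improvement over $S/\log L$ disappears if the learner's actions ignore rewards, or if the coalition may recruit users during the run (Proposition 5.2).

In particular, for $\ell\lesssim\log L\lesssim r$, the optimal budget is, up to powers of $\ell$,
$$N\approx\frac{\alpha^2}{\epsilon^2}\Big(1+\min\Big\{\frac{A}{\log L},\ \frac{S}{\log^2L}\Big\}\Big).$$
Once $\log L\gtrsim\ell+r\log A$, it drops to $\Theta(\alpha^2/\epsilon^2)$. Thus, for fixed $\alpha$ and $\epsilon$, polynomially many users and $O(1)$ interactions per user are enough. These results are statistical: our algorithm is not computationally efficient.

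### 1.1 Comparison to Previous Work

**Bandits with Adversarial Users.** Kwon et al. (2022) introduced the model. They proved an $\tilde O(\min(S,A)\,\alpha/\epsilon^2)$ upper bound for rewards of bounded variance, and the lower bound above for Bernoulli rewards. Our main lower bound uses their construction, with a sharper count of how often the optimal action is played. Their proof assumes $\epsilon\lesssim\alpha/\log^{3/2}L$, and Theorem 5.1 shows that some such assumption is necessary.

Adversarial agents have also been studied in linear bandits (Mitra et al., 2022) and reinforcement learning (Chen et al., 2023; Maity and Mitra, 2026). To our knowledge, this literature does not treat the trade-off considered here. The $\alpha^2/\epsilon^2$ floor is familiar from untrusted batches (Qiao and Valiant, 2018), and we derive it by the two-point argument of Chen et al. (2018).

**List-Decodable Learning.** Producing a list and then selecting from it is the approach of Charikar et al. (2017), who select with trusted data. We have no trusted data and select by further interaction. Diakonikolas et al. (2018) and Chen et al. (2025) bound lists of Gaussian means by observing that every candidate must fit under the observed density. We use the same accounting. Meister and Valiant (2018) use many raters, each rating a few items, to constrain small tuples of labels and hence the whole labeling. Their argument is the closest precedent for Section 3.1.

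**Other Related Work.** Our central quantity is the sum of Shtarkov (1987). Mourtada (2023) relates it to metric complexity for Gaussians, and Liu et al. (2024) study a version with contexts. The halving argument in Appendix A.2 adapts the disambiguation technique of Alon et al. (2021). Simulating a strategy by keeping the random trajectories that agree with it is due to Kearns et al. (1999).

## 2 Preliminaries

Throughout, $A\ge2$ and $0<\epsilon\le\alpha\le1/3$. An instance $M=(\nu,\mu)$ consists of a distribution $\nu$ on $\mathcal S=[S]$ and mean rewards $\mu:\mathcal S\times\mathcal A\to[0,1]$, where $\mathcal A=[A]$. The learner knows $S,A,L,\alpha,\epsilon$, but neither $\nu$ nor $\mu$. The interaction is as follows.

1. Before the run, the adversary takes control of at most $\alpha L$ users.
2. In each of $N$ rounds, all users arrive in a fixed order. A good user draws $s\sim\nu$, receives an action $a$, and returns an independent reward in $[0,1]$ with mean $\mu(s,a)$.
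3. An adversarial user reports any context and then any reward. These may depend on the instance, the algorithm and the entire past.

The learner can clip each reward to $[0,1]$ and round it at random without changing $\mu$, so we take rewards $y\in\{0,1\}$. Let $p_M(s,y\mid a)$ be $\nu(s)$ times the probability of reward $y$ at $(s,a)$, and let $f_M(s,a)=\nu(s)\mu(s,a)$. A deterministic policy has value $V_M^\pi=\sum_sf_M(s,\pi(s))$, and values of randomized policies are defined by averaging.

**Definition 2.1.** An algorithm *succeeds* if, for every instance and adversary, it returns an $\epsilon$-optimal policy with probability at least $2/3$.

**Notation.** $B(p)$ is the Bernoulli distribution, and $c,C$ are positive absolute constants. The *Shtarkov sum* of distributions on a finite set is
$$\mathrm{Sh}(P_j:j\in W)=\sum_z\max_{j\in W}P_j(z).$$
For two distributions it equals $1+d_{TV}$. We measure the distance between instances by
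$$\rho(M,M')=\sum_s\max_a\sum_y\max\{p_M(s,y\mid a),\,p_{M'}(s,y\mid a)\}-1.\tag{1}$$
This is the largest total variation distance between the two laws of $(s,y)$ under a common policy. In particular, $|V_M^\pi-V_{M'}^\pi|\le\rho(M,M')$.

## 3 Warm Up: Three Base Cases

A fixed coalition can add data, but it cannot remove the data of good users. So if a good user's record has law $P_M$, the observed law $Q$ satisfies $Q\ge(1-\alpha)P_M$ pointwise. If every $M$ in a set $W$ passes this test, then $\mathrm{Sh}(P_M:M\in W)\le1/(1-\alpha)$. This constraint is much stronger than pairwise closeness.

An *experiment* $e$ is a way of interacting with one good user and recording the result. We write $P_M^e$ for the law of the record.

**Definition 3.1.** Let $\mathcal E$ be a family of experiments. A set $\mathcal V$ of instances is *$(\mathcal E,J)$-confusable* if $\mathrm{Sh}(P_M^e:M\in W)\le1+2\alpha$ for all $e\in\mathcal E$ and all $W\subseteq\mathcal V$ with $1\le|W|\le J$. A *list* for $\mathcal V$ is a set of deterministic policies that contains an $\epsilon/2$-optimal policy for each $M\in\mathcal V$.

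We give three families for which confusable sets have short lists, one for each term of $H$. The proofs are in Appendix A.

### 3.1 Few Contexts

The family $\mathcal E_{\rm part}(n,h)$ has one experiment for each partial policy $\pi:T\to\mathcal A$ with $T\subseteq\mathcal S$ and $|T|=h$. It runs for $n$ steps and follows $\pi$ on $T$. At each step it records the context $s$ if $s\in T$ and the reward is $1$, and records $\bot$ otherwise.

**Proposition 3.2.** For each integer $1\le h\le\min(S,2r)$ there is $n=O(Sr^2/h^2)$ such that every $(\mathcal E_{\rm part}(n,h),2^h)$-confusable set has a list of size $\exp(O((h-1)\ell^2))$.

To see where $h^2$ comes from, note that a user visits a typical context $n/S$ times. Imitating one alternative that differs by $\epsilon$ in $h$ contexts takes a fraction of about $\epsilon\sqrt{hn/S}$ of the users. Imitating all $2^h$ sign patterns at once takes about $\epsilon h\sqrt{n/S}$, by the following lemma.

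**Lemma 3.3.** Let $|T|=d\ge1$ and $x>0$, and let $P_\omega$, $\omega\in\{\pm\}^T$, be distributions on $T\cup\{\bot\}$. Suppose that for each $s\in T$ there are $u_s,\Delta_s\ge0$ such that

- $P_\omega(s)\le u_s$ when $\omega_s=-$, and $P_\omega(s)\ge u_s+\Delta_s$ when $\omega_s=+$;
- $n\Delta_s\ge x\sqrt{nu_s+1}$.

Then, with $c_0=e^{-6}/80$,
$$\mathrm{Sh}\big(P_\omega^{\otimes n}:\omega\in\{\pm\}^T\big)\ge1+\min\{3/4,\ c_0dx\}.$$

### 3.2 Few Actions

The family $\mathcal E_{\rm unif}(n)$ has a single experiment, which plays $n$ independent uniform actions and records the transcript.

**Proposition 3.4.** For each integer $1\le h\le2r$ there are $n=O(Ar^2/h)$ and $J=e^{O(h)}$ such that every $(\mathcal E_{\rm unif}(n),J)$-confusable set has a list of size at most $J$.

This follows from a Sudakov-type inequality, which we state in a form that also allows actions. Given finite sets $\mathcal X,\mathcal U,\mathcal Y$, a *kernel* is a function $p(x,y\mid u)=p(x)\,p(y\mid x,u)$. Define $\rho$ on kernels as in (1). A *$k$-step strategy* $\sigma$ chooses $u_t$ as a deterministic function of the past and of $x_t$. It induces the law $P_p^\sigma=\prod_{t\le k}p(x_t,y_t\mid u_t)$.

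**Lemma 3.5.** Let $0<\tau\le1$. Let $W$ be a finite set of at least $(6|\mathcal U||\mathcal Y|)^k$ kernels at pairwise distance at least $\tau$. Then some $k$-step strategy $\sigma$ satisfies $\mathrm{Sh}(P_p^\sigma:p\in W)\ge e^{\tau k/6}$.

### 3.3 Coarse Accuracy

The family $\mathcal E_{\rm tree}(n)$ has one experiment for each $n$-step strategy, and records the transcript. Here Lemma 3.5 applies directly.

**Proposition 3.6.** Let $n=\lceil48r\rceil$ and $J=(12A)^n$. Every $(\mathcal E_{\rm tree}(n),J)$-confusable set has a list of size at most $J$.

Thus $O(r)$ steps are enough to build a list, although comparing two policies takes $\Omega(r^2)$ steps.

## 4 Lower Bound

None of the three terms of $H$ can be improved by more than logarithmic factors.

**Theorem 4.1.** Let $\epsilon\le1/40$, and suppose that an algorithm succeeds with $L$ users and $N\le\kappa r^2$ interactions per user. Then

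- (a) $N\ge cr^2$;
- (b) $\log(50L)\ge cH(\kappa)$;
- (c) $L\ge c\,(\min(S,A)/N)^{cr}$.

We use the instances of Kwon et al. (2022). Contexts are uniform, and $a^*:\mathcal S\to\mathcal A$ is a uniformly random function. A step is a *hit* if its action is $a^*(s)$. Rewards have law $B(1/2+\Delta)$ on hits, where $\Delta=10\epsilon$, and $B(1/2)$ otherwise. Put $\beta=\alpha/50$.

### 4.1 Hiding a Few Hits

Let $P=B(1/2+\Delta)^{\otimes m}$ and $U=B(1/2)^{\otimes m}$. The coalition can make the rewards of the first $m$ hits look like fair coins. The first claim below is essentially Lemma 4.2 of Kwon et al.

**Lemma 4.2.** There is a distribution $E$ on $\{0,1\}^m$ such that $d_{TV}(U,(1-\beta)P+\beta E)\le e^{-t}$ whenever $t\ge1$ and $m\le\beta^2/(50\Delta^2t)$. The distance is zero if $m\le\beta/(2\Delta)$.

### 4.2 Counting Hits

A learner that sees only fair coins scores hits only by luck.

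**Lemma 4.3.** Suppose that a user's $N$ contexts are i.i.d. uniform, and that its sequence of contexts and actions is independent of $a^*$. Then its number of hits $X$ satisfies, for all $t>0$,
$$\Pr\big(X>4N/A+2tN/S+2t\big)\le e^{-t}.\tag{2}$$
If $N\le\min(S,A)$, then also $\Pr(X>v)\le e^2(N/\min(S,A))^v$ for all $v\ge0$.

With $t\approx\log L$, the coalition hides about $r^2/t$ hits per user. The three terms in (2) reach this level when $t$ is about $A/\kappa$, $\sqrt{S/\kappa}$ and $r$, respectively. The full proof is in Appendix B.

## 5 Main Algorithm

Fix $\mathcal E$, $n$ and $J$ from one of Propositions 3.2, 3.4 and 3.6, with $J=2^h$ in the first. Set $\eta=\alpha/(9J)$ and $\delta=\epsilon/(9Jn)$. Rounding $\nu$ and $\mu$ gives a $\delta$-net $\mathcal N$ of all instances under $\rho$, with $\log|\mathcal N|=O(SA\log(S/\delta))$.

For each $W\subseteq\mathcal N$ with $1\le|W|\le J$, let $e_W\in\mathcal E$ maximize $\mathrm{Sh}(P_M^e:M\in W)$. Partition the possible records of $e_W$ into sets $R_{W,M}$, $M\in W$, by maximum likelihood. None of these objects depends on the data.

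> **Algorithm 1: List and Verify**
>
> 1. **Explore** for $n$ rounds. For $\mathcal E_{\rm part}$, give each user an independent, uniformly random deterministic policy. For the other two families, draw a fresh uniform action at every step.
> 2. Say that a user *matches* $e\in\mathcal E_{\rm part}$ if its policy extends that of $e$, and matches $e\in\mathcal E_{\rm tree}$ if all its actions are those that $e$ prescribes. Every user matches the experiment in $\mathcal E_{\rm unif}$. The matching probability $q$ is $A^{-h}$, $A^{-n}$ or $1$, respectively. Let $\hat Q^e(R)$ be the number of users who match $e$ and have a record in $R$, divided by $qL$.
> 3. Let $\mathcal V$ consist of those $M\in\mathcal N$ such that, for every $W\ni M$,
> $$\hat Q^{e_W}(R_{W,M})\ge(1-\alpha)P_M^{e_W}(R_{W,M})-2\eta.\tag{3}$$
> Compute a smallest list for $\mathcal V$, and let $K$ be its size.
> 4. **Verify** for $n'=\lceil(24r/c_0)^2\rceil$ rounds, giving each user an independent uniform policy from the list. Let $\hat Q_\pi(z)$ be $K/L$ times the number of users with policy $\pi$ and total reward $z$.
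> 5. Put $\eta'=\alpha/(3(n'+2))$. For each listed $\pi$, find $\hat v_\pi\in[0,1]$ with
> $$\hat Q_\pi(z)\ge(1-\alpha)\Pr(\mathrm{Bin}(n',\hat v_\pi)=z)-\eta'\quad\text{for all }z.\tag{4}$$
> Return a policy that maximizes $\hat v_\pi$. If any step is infeasible, return an arbitrary policy.

**Theorem 5.1.** Let $\kappa\ge1$. For a suitable choice of $\mathcal E$, Algorithm 1 succeeds with $N\le C\kappa r^2$ interactions per user under any one of the following conditions:

- (i) $A/\kappa\le r$ and $\log L\ge C(\ell+A/\kappa)$;
- (ii) $\sqrt{S/\kappa}\le r$ and $\log L\ge C\big(\ell+\lfloor\sqrt{S/\kappa}\rfloor\,\ell^2\big)$;
- (iii) $\log L\ge C(\ell+r\log A)$.

The proof is in Appendix C.1. Choosing the condition that corresponds to the smallest term of $H(\kappa)$ gives the bound in the introduction.

### 5.1 Discussion

**Tightness.** Apart from the additive $\ell$, condition (i) matches Theorem 4.1(b) up to a constant factor when $H(\kappa)=A/\kappa$. In the same sense, condition (iii) matches Theorem 4.1(c) when $S\ge A\ge N^2$. In the square-root regime, a factor $\ell^2$ in $\log L$ remains open.

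**Polynomial Populations.** Taking $\kappa=A$ in (i), or $\kappa=2S$ in (ii), gives $N=O(\min(S,A)\,\alpha^2/\epsilon^2)$ with polynomially many users. So for bounded rewards, the dependence on $\alpha$ in the lower bound of Kwon et al. is attained.

**Adaptivity.** Algorithm 1 changes its behavior once in response to rewards, and it relies on the coalition being fixed in advance. Both features are needed.

**Proposition 5.2.** Let $\epsilon\le1/40$, $N\le\kappa r^2$ and $\kappa\le cA$. Suppose that an algorithm

- (i) succeeds while choosing its actions without looking at rewards, or
- (ii) succeeds against a coalition that may recruit its $\alpha L$ members during the run, based on the history.

Then $\log(50L)\ge c\min\{S/\kappa,\ r^2\}$.

The proof is in Appendix C.2. Case (i) covers the algorithms of Kwon et al. and exhaustive enumeration of policies. For example, take $A=S$, $r=\sqrt S$ and constant $\kappa$. Such algorithms then need $\exp(\Omega(S))$ users, while Algorithm 1 needs $\exp(\tilde O(\sqrt S))$.

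## 6 Future Work

We do not know whether the trade-off can be attained in time polynomial in $L$, or what the exact logarithmic factor in the square-root regime is. Our bounds are worst-case over context distributions, and a version that adapts to $\nu$ would be useful. Our upper bound uses bounded rewards and makes no claim under bounded variance alone.

## Appendix A: Deferred Proofs for Section 3

### A.1 Proof of Lemma 3.3

Let $Z_m$ be the Shtarkov sum of the laws $P_\omega^{\otimes m}$, and let $X_s$ count the occurrences of $s$ in the sample. Any rule $\hat\omega$ that guesses $\omega$ from $m$ samples satisfies $\sum_\omega\Pr_\omega(\hat\omega=\omega)\le Z_m$.

First let $x\ge20$. Fix $s$ and two sign vectors that differ at $s$. Distinguish them by comparing $X_s$ with $n(u_s+\Delta_s/2)$. By stochastic monotonicity and Chebyshev's inequality, the two error probabilities sum to at most
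$$\frac{4(2nu_s+n\Delta_s)}{(n\Delta_s)^2}\le\frac8{x^2}+\frac4x\le\frac14.$$
Hence $Z_n\ge7/4$.

Now let $x<20$. The sequence $Z_m$ is nondecreasing and submultiplicative, so $Z_m\le Z_n^{1+m/n}$. For $m\sim\mathrm{Poi}(n)$, using $n(Z_n^{1/n}-1)\le Z_n-1$, we get
$$\mathbb EZ_m\le Z_n\exp\big(n(Z_n^{1/n}-1)\big)\le\exp\big(2(Z_n-1)\big).\tag{5}$$

With this sample size the $X_s$ are independent Poisson variables. Guess $\omega_s=+$ exactly when $X_s>\lfloor nu_s\rfloor$. By stochastic monotonicity, and after summing over $\omega$, we obtain $\mathbb EZ_m\ge\prod_s(1+\tau_s)$. Here, writing $\lambda=nu_s$ and $j=\lfloor\lambda\rfloor$,
$$\tau_s=\Pr(\mathrm{Poi}(\lambda+n\Delta_s)>j)-\Pr(\mathrm{Poi}(\lambda)>j)=\int_\lambda^{\lambda+n\Delta_s}\frac{e^{-v}v^j}{j!}\,dv.$$

On $[\lambda,\lambda+\sqrt{\lambda+1}]$ the integrand is at least $e^{-6}/\sqrt{\lambda+1}$. For $j=0$ this holds because $v\le1+\sqrt2$. For $j\ge1$ we have $0\le v-j\le3\sqrt j$, and $j!\le e\sqrt j\,(j/e)^j$ gives
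$$\frac{e^{-v}v^j}{j!}\ge\frac{e^{-(v-j)^2/(2j)}}{e\sqrt j}\ge\frac{e^{-5.5}}{\sqrt j}.$$
Thus $\tau_s\ge e^{-6}\min(1,x)\ge e^{-6}x/20$. Now (5) yields $Z_n-1\ge\frac d2\log(1+e^{-6}x/20)\ge c_0dx$. ∎

### A.2 Proof of Proposition 3.2

Set $\gamma=\epsilon/12$ and $n=\lceil(36/c_0)^2Sr^2/h^2\rceil$. Since $h\le2r$, we have $n\ge S$. Define thresholds $t_j=((1+\gamma)^j-1)/S$, so that $t_{j+1}-t_j=\gamma(t_j+1/S)$. Let
$$\mathrm{lev}_M(s,a)=\max\{j\ge0:t_j\le f_M(s,a)\}.$$
Levels lie in $\{0,\dots,G\}$ for some $G=O(S/\epsilon)$.

A *pattern* is a triple $(T,\pi,j)$ with $T\subseteq\mathcal S$, $\pi:T\to\mathcal A$ and $j:T\to\{0,\dots,G\}$. Its size is $|T|$. A set $W$ of instances *shatters* the pattern if, for every $\omega\in\{\pm\}^T$, some $M\in W$ has $\mathrm{lev}_M(s,\pi(s))>j(s)$ wherever $\omega_s=+$, and $\mathrm{lev}_M(s,\pi(s))<j(s)$ wherever $\omega_s=-$.

**No large pattern is shattered.** Suppose that the confusable set $\mathcal V$ shatters a pattern of size $h$. Apply Lemma 3.3 to its $2^h$ witnesses under the experiment $(T,\pi)$, with $u_s=t_{j(s)}$ and $\Delta_s=\gamma(u_s+1/S)$. As $n\ge S$,
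$$\frac{n\Delta_s}{\sqrt{nu_s+1}}\ge\gamma\sqrt{n(u_s+1/S)}\ge\gamma\sqrt{n/S}\ge\frac{3\alpha}{c_0h}.$$
The Shtarkov sum is then at least $1+\min(3/4,3\alpha)>1+2\alpha$, a contradiction. Shattering passes to sub-patterns, so every pattern shattered by $\mathcal V$ has size at most $h-1$.

**A potential.** Let $\Phi_s(W)$ count the patterns with $T\subseteq\{s,\dots,S\}$ that $W$ shatters. The empty pattern gives $\Phi_s(W)\ge1$ for nonempty $W$, while $\Phi_s(\emptyset)=0$. By the previous step,
$$\Phi_1(\mathcal V)\le(1+SA(G+1))^{h-1}.$$

Fix $(s,a)$. Let $W^{>j}$ and $W^{<j}$ consist of the members of $W$ whose level at $(s,a)$ is above and below $j$, respectively. Then
$$\Phi_{s+1}(W^{>j})+\Phi_{s+1}(W^{<j})\le\Phi_s(W).\tag{6}$$
Indeed, $W$ shatters every pattern that either part shatters. If both parts shatter a pattern, then $W$ also shatters its extension by $(s,a,j)$.

Let $\hat\jmath(a)$ be the least $j\ge0$ with $\Phi_{s+1}(W^{>j})\le\Phi_s(W)/2$. It exists because $W^{>G}$ is empty. We also have $\Phi_{s+1}(W^{<\hat\jmath(a)-1})\le\Phi_s(W)/2$. For $\hat\jmath(a)\ge1$ this follows from (6) and minimality, and for $\hat\jmath(a)=0$ the set is empty.

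**Encoding a good policy.** Given $M\in\mathcal V$, start with $W=\mathcal V$ and scan $s=1,\dots,S$. At each $s$, compute $\hat\jmath$ from the current $W$.

- If $\mathrm{lev}_M(s,a)\in\{\hat\jmath(a)-1,\hat\jmath(a)\}$ for all $a$, let $\pi(s)$ be the first maximizer of $\hat\jmath$, and keep $W$.
- Otherwise, pick a violating $a$. Replace $W$ by whichever of $W^{>\hat\jmath(a)}$ and $W^{<\hat\jmath(a)-1}$ contains $M$. Let $\pi(s)$ be an optimal action of $M$ at $s$. Write a note consisting of $s$, $a$, the side chosen, and $\pi(s)$.

The potential never increases, and each note at least halves it. It stays at least $1$ because $M\in W$ throughout. So there are at most $\log_2\Phi_1(\mathcal V)=O((h-1)\ell)$ notes, each taking at most $2SA^2$ values. The notes and $\mathcal V$ determine $\pi$, so at most $\exp(O((h-1)\ell^2))$ policies arise.

It remains to bound the loss of $\pi$. A context with a note contributes none. At a context without a note, every action $a$ satisfies
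$$\mathrm{lev}_M(s,a)\le\hat\jmath(a)\le\hat\jmath(\pi(s))\le\mathrm{lev}_M(s,\pi(s))+1.$$
Hence $f_M(s,a)+1/S\le(1+\gamma)^2(f_M(s,\pi(s))+1/S)$. The total loss is therefore at most $3\gamma\sum_s(f_M(s,\pi(s))+1/S)\le6\gamma=\epsilon/2$. ∎

### A.3 Proof of Lemma 3.5

Put $D=|\mathcal U||\mathcal Y|$, $\theta=\tau/(6\log(6D))$ and $\lambda=1+\tau/4$. We show by induction on $k$ that every nonempty finite $\tau$-separated set $W$ has a $k$-step strategy with Shtarkov sum at least
$$\min\{|W|^\theta,\ \lambda^k\}.$$
This proves the lemma, since $(6D)^{k\theta}=e^{\tau k/6}$ and $\lambda\ge e^{\tau/6}$. The claim is trivial if $k=0$ or $|W|=1$, so let $k\ge1$ and $w=|W|\ge2$.

For each cell $z=(x,u,y)$, sort $W$ in decreasing order of $p(z):=p(x,y\mid u)$. Let $\mathrm{rk}_z(p)\in\{1/w,\dots,1\}$ be the position of $p$ divided by $w$. Define
$$g(z)=\max_{p\in W}p(z)\,\mathrm{rk}_z(p)^\theta,\qquad \Gamma(x)=\max_u\sum_yg(x,u,y).$$
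Let $p_z$ attain $g(z)$, and let $W_z$ be the initial segment of the order that ends at $p_z$. Then $p(z)\ge p_z(z)$ for all $p\in W_z$, and $g(z)=p_z(z)(|W_z|/w)^\theta$.

We claim that $\sum_x\Gamma(x)\ge\lambda$. Draw $p,p'$ independently and uniformly from $W$. Let $\xi_x$ be the least of the $2D$ ranks of $p$ and $p'$ in the cells with first coordinate $x$. A union bound gives $\Pr(\xi_x\le v)\le2Dv$, and so $\mathbb E\,\xi_x^{-\theta}\le(2D)^\theta/(1-\theta)$.

In those cells, both $p(z)$ and $p'(z)$ are at most $g(z)\xi_x^{-\theta}$. Therefore
$$1+\rho(p,p')\le\sum_x\Gamma(x)\,\xi_x^{-\theta}.$$
Since $p\ne p'$ with probability at least $1/2$, taking expectations gives
$$\sum_x\Gamma(x)\ge(1+\tau/2)(1-\theta)(2D)^{-\theta}\ge(1+\tau/2)(1-\tau/6)\ge\lambda.$$

Now define the strategy. On seeing $x$, play an action $u(x)$ that attains $\Gamma(x)$. On seeing $y$, continue with the $(k-1)$-step strategy for $W_z$, where $z=(x,u(x),y)$. The Shtarkov sum is at least
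$$\sum_{x,y}p_z(z)\min\{|W_z|^\theta,\lambda^{k-1}\}\ \ge\ \sum_{x,y}g(z)\min\{w^\theta,\lambda^{k-1}\}\ \ge\ \min\{w^\theta,\lambda^k\}.\qquad∎$$

### A.4 Proofs of Propositions 3.4 and 3.6

It suffices to show that a confusable set cannot contain $J$ instances at pairwise distance at least $\epsilon/4$. A maximal separated subset then has fewer than $J$ members, and their optimal policies form a list. So suppose that $W$ consists of $J$ such instances.

**Proposition 3.6.** Apply Lemma 3.5 with $(\mathcal X,\mathcal U,\mathcal Y)=(\mathcal S,\mathcal A,\{0,1\})$, $\tau=\epsilon/4$ and $k=n$. Some strategy has Shtarkov sum at least $e^{2\alpha}>1+2\alpha$, a contradiction.

**Proposition 3.4.** Put $b=\lceil4Ar^2/h^2\rceil\ge A$, $k=\lceil48h/c_0\rceil$, $n=kb$ and $J=6^k$.

Take distinct $M,M'\in W$. Under some deterministic policy $\pi$, some set $F$ of pairs $(s,y)$ has probabilities that differ by at least $\epsilon/4$. Under a uniform action, the event $\{a=\pi(s),\ (s,y)\in F\}$ then has two probabilities that are at most $1/A$ and differ by at least $\epsilon/(4A)$. We have
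$$\frac{b\,\epsilon/(4A)}{\sqrt{b/A+1}}\ge\frac\epsilon4\sqrt{\frac b{2A}}\ge\frac\alpha{4h}.$$
By Lemma 3.3 with $d=1$, the laws of a block of $b$ steps under $M$ and $M'$ are at total variation distance at least $\tau=c_0\alpha/(4h)$.

Apply Lemma 3.5 with $\mathcal X$ the set of block transcripts and $|\mathcal U|=|\mathcal Y|=1$. Over $k$ blocks the Shtarkov sum is at least $e^{\tau k/6}\ge e^{2\alpha}$, again a contradiction. ∎

## Appendix B: Deferred Proofs for Section 4

### B.1 Proof of Lemma 4.2

Let $\delta_0=\sum((1-\beta)P-U)_+$ and $E=(U-(1-\beta)P)_+/(\beta+\delta_0)$. Then $E$ is a distribution, and the total variation distance in the lemma equals $\delta_0$. Moreover, $\delta_0\le\Pr_P(\log(P/U)>\beta)$.

We always have $\log(P/U)\le2\Delta m$, which proves the second claim. For the first, under $P$ the log-ratio is a sum of $m$ independent terms. Each has mean at most $4\Delta^2$ and, as $\Delta\le1/4$, range at most $5\Delta$. Since $4\Delta^2m\le\beta/2$, Hoeffding's inequality gives $\delta_0\le\exp(-\beta^2/(50\Delta^2m))\le e^{-t}$. ∎

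### B.2 Proof of Lemma 4.3

Let $N_s$ and $N_{s,a}$ count the user's visits to $s$ and to $(s,a)$. Given the contexts and actions, for $\lambda\ge0$, the conditional mean of $e^{\lambda X}$ is
$$\prod_s\frac1A\sum_ae^{\lambda N_{s,a}}\le\prod_s\Big(1+\frac{e^{\lambda N_s}-1}A\Big)=\mathbb E_T\exp\Big(\lambda\sum_{s\in T}N_s\Big).$$
Here $T$ contains each context independently with probability $1/A$, and the inequality is superadditivity of $v\mapsto e^{\lambda v}-1$.

Put $w=N(e^\lambda-1)/S$. If $w\le1$, averaging over the contexts gives
$$\mathbb Ee^{\lambda X}\le\mathbb E_Te^{w|T|}=\Big(1+\frac{e^w-1}A\Big)^S\le\exp\big(2N(e^\lambda-1)/A\big).$$

For $\lambda=\frac12\min(1,S/N)$ we have $w\le1$ and $\mathbb Ee^{\lambda X}\le e^{4\lambda N/A}$. Markov's inequality gives (2). For $e^\lambda=\min(S,A)/N$ we have $w\le1$ and $\mathbb Ee^{\lambda X}\le e^2$, which gives the second bound. ∎

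### B.3 Proof of Theorem 4.1

Make each user adversarial independently with probability $\beta$. By Markov's inequality, the coalition exceeds $\alpha L$ with probability at most $1/50$. So a successful algorithm is correct with probability at least $2/3-1/50>0.64$.

All users report independent uniform contexts. A policy is $\epsilon$-optimal exactly when it plays $a^*(s)$ with probability at least $0.9$ on a random context. Note that $\beta/\Delta=r/500$.

**Part (a).** Consider the two instances given by $a^*$ and by $a^*+1\pmod A$. Give each user two tapes of $m=\lfloor\beta^2/(8\Delta^2)\rfloor$ bits. They supply, in order, the rewards of its hits for $a^*$ and for $a^*+1$. All other actions earn fair coins.

A good user's tapes have law $P_1=P\otimes U$ in the first instance and $P_2=U\otimes P$ in the second. By Pinsker's inequality, $d_{TV}(P_1,P_2)\le2\sqrt{2\Delta^2m}\le\beta$. Hence $(1-\beta)\max(P_1,P_2)$ has mass at most $1$, and some distribution $Q$ dominates it. In instance $i$, let adversarial users draw their tapes from $(Q-(1-\beta)P_i)/\beta$.

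The tapes are now i.i.d. with law $Q$ in both instances. The two runs can therefore be coupled to agree unless a tape overflows. No policy is $\epsilon$-optimal for both instances, so
$$1.28\le1+\Pr(\text{some tape overflows}).\tag{7}$$
This forces $N>m$, which proves (a).

**Parts (b) and (c).** Now give each user a single tape of length $m$ for its hits. It is drawn from $P$ if the user is good, and from the distribution $E$ of Lemma 4.2 otherwise. All other actions earn fair coins.

Compare this with a *null run*, in which the tapes are uniform and all further rewards are fair coins. The transcript of the null run is independent of $a^*$. By Markov's inequality, its output is $\epsilon$-optimal with probability at most $(1/A)/0.9\le5/9$.

Couple each user's tapes maximally across the two runs, and share all other randomness. The runs agree unless some pair of tapes differs, or some user has more than $m$ hits in the null run. Since $5/9+2/50<0.64$, these two events cannot both have probability at most $1/50$.

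For (b), let $t=\log(50L)$, $c_1=1/(50\cdot500^2)$ and $m=\lfloor c_1r^2/t\rfloor$. By Lemma 4.2, the first event has probability at most $1/50$. Suppose that $t\le cH(\kappa)$ with $c=c_1/8$. Then
$$\frac{4N}A+\frac{2tN}S+2t\le\frac{r^2}t\Big(\frac{4\kappa t}A+\frac{2\kappa t^2}S+\frac{2t^2}{r^2}\Big)\le\frac{c_1r^2}t.$$
By (2), the second event also has probability at most $1/50$, a contradiction.

For (c), we may assume $N\le\min(S,A)$. Let $m=\lfloor r/1000\rfloor$. By Lemma 4.2, the first event has probability zero. Lemma 4.3 then gives $Le^2(N/\min(S,A))^{r/1000}>1/50$, which proves (c). ∎

## Appendix C: Deferred Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $M^*$ be the true instance, and choose $M^\circ\in\mathcal N$ with $\rho(M^*,M^\circ)\le\delta$. Coupling step by step gives $d_{TV}(P^e_{M^*},P^e_{M^\circ})\le n\delta\le\eta$ for all $e\in\mathcal E$.

**Guarantees for Exploration.** Fix $e\in\mathcal E$. Whatever the adversary does, the indicators that the $L$ users match $e$ are i.i.d. $B(q)$. This is immediate for $\mathcal E_{\rm unif}$ and $\mathcal E_{\rm part}$. For $\mathcal E_{\rm tree}$, each action is drawn after the context is reported, so it equals the prescribed action with conditional probability exactly $1/A$.

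Moreover, each good user independently matches $e$ and has a record in $R$ with probability $qP^e_{M^*}(R)$. There are at least $(1-\alpha)L$ good users, and adversarial users can only increase $\hat Q^e(R)$.

By Hoeffding's inequality, except with probability $2|\mathcal N|^Je^{-2\eta^2q^2L}$, the following hold for all $W$:

- $\hat Q^{e_W}$ has total mass at most $1+\eta$;
- if $M^\circ\in W$, then $\hat Q^{e_W}(R_{W,M^\circ})\ge(1-\alpha)P^{e_W}_{M^*}(R_{W,M^\circ})-\eta$.

Since $n$ is polynomial in $S$, $A$ and $1/\epsilon$, the failure probability is at most $1/6$ when
$$\log L\ge C\big(\ell+\log J+\log(1/q)\big).\tag{8}$$

On this event $M^\circ\in\mathcal V$. Now take $W\subseteq\mathcal V$ with $1\le|W|\le J$, and sum (3) over $M\in W$. This gives
$$(1-\alpha)\,\mathrm{Sh}(P_M^{e_W}:M\in W)\le1+\eta+2J\eta\le1+\alpha/3.$$
For $\alpha\le1/3$ we have $(1+\alpha/3)/(1-\alpha)\le1+2\alpha$. By the choice of $e_W$, the set $\mathcal V$ is therefore $(\mathcal E,J)$-confusable, and Section 3 bounds $K$. The list contains an $\epsilon/2$-optimal policy for $M^\circ$, and this policy is $3\epsilon/4$-optimal for $M^*$.

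**Guarantees for Verification.** Condition on the first stage. We want each $\hat Q_\pi$ to have mass at most $1+\eta'$, and (4) to hold with $V_{M^*}^\pi$ in place of $\hat v_\pi$. By Hoeffding's inequality, this fails with probability at most $K(n'+2)e^{-2\eta'^2L/K^2}$. That is at most $1/6$ when
$$\log L\ge C(\ell+\log K).\tag{9}$$

Suppose that $v$ and $v'$ both satisfy (4) for the same $\pi$. Sum the larger of the two lower bounds over $z\in\{0,\dots,n'\}$ to obtain
$$(1-\alpha)\big(1+d_{TV}(\mathrm{Bin}(n',v),\mathrm{Bin}(n',v'))\big)\le1+(n'+2)\eta'=1+\alpha/3.$$
So the distance is at most $2\alpha<3/4$. Lemma 3.3 with $d=1$ gives $c_0|v-v'|\sqrt{n'/2}\le2\alpha$, and hence $|v-v'|\le\epsilon/8$. Every listed policy is thus evaluated to within $\epsilon/8$, and the output is $\epsilon$-optimal.

**Choice of Parameters.** The three conditions correspond to the following choices.

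| Condition | Proposition | $h$ | $n$ | $\log J+\log(1/q)+\log K$ |
|---|---|---|---|---|
| (i) | 3.4 | $\lceil A/\kappa\rceil$ | $O(\kappa r^2)$ | $O(h)$ |
| (ii) | 3.2 | $\lceil\sqrt{S/\kappa}\rceil$ | $O(\kappa r^2)$ | $O(\ell+(h-1)\ell^2)$ |
| (iii) | 3.6 | not used | $O(r)$ | $O(r\log A)$ |

In the first two rows $h\le2r$, and in the second also $h\le S$. In each row, the assumed bound on $L$ implies (8) and (9), and $N=n+n'=O(\kappa r^2)$. ∎

### C.2 Proof of Proposition 5.2

Use the instances of Section 4. Let $t=\log(50L)$, and suppose that $t\le c\min\{S/\kappa,r^2\}$. For small enough $c$, this forces $r\ge2000$. Together with $\kappa\le cA$, it also gives
$$4N/A+2tN/S+2t\le8cr^2\le\beta^2/(200\Delta^2).\tag{10}$$

**Case (i).** Use the two-instance construction from the proof of Theorem 4.1(a). The actions do not depend on rewards, so Lemma 4.3 applies to both $a^*$ and $a^*+1$. By (10), some tape overflows with probability at most $2/50$. This contradicts (7).

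**Case (ii).** Let $m=\lfloor\beta^2/(200\Delta^2)\rfloor$. For a bit string $x$, write $P(x)$ and $U(x)$ for its probabilities under biased and fair coins. For each user, draw an independent uniform $\zeta\in[0,1]$. Let $R_j=U(x)/P(x)$, where $x$ lists the user's first $j$ hit rewards. Recruit the user at the first $j<m$ with $R_j<(1+2\Delta)\zeta$. Recruited users remain honest except on hits.

Let $g(x)$ be the probability that the user produces the prefix $x$ and is still unrecruited afterwards. This requires $\zeta\le R_j/(1+2\Delta)$, so $g(x)\le U(x)/(1+2\Delta)$. A recruited user with prefix $x$ answers its next hit with $y\in\{0,1\}$ with probability
$$\frac{U(x)/2-g(x)P(y)}{U(x)-g(x)}.$$
These two numbers are nonnegative and sum to $1$. By induction on the length of $x$, the user's first $m$ hit rewards are exactly uniform.

Under honest play, $R_j$ is a martingale with $R_0=1$ and $\mathbb ER_m^2=(1-4\Delta^2)^{-m}\le1+\beta^2/16$. By Doob's $L^2$ inequality, the probability of recruitment is at most
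$$1-\frac{\mathbb E\min_{j\le m}R_j}{1+2\Delta}\le2\Delta+2\sqrt{\mathbb ER_m^2-1}\le2\Delta+\beta/2\le\beta.$$
So the coalition exceeds $\alpha L$ with probability at most $1/50$, and the algorithm must be correct with probability above $0.64$.

On the other hand, the run can be coupled with the null run of Appendix B.3 until some user exceeds $m$ hits. By (2) and (10), this happens with probability at most $1/50$. The algorithm is therefore correct with probability at most $5/9+1/50<0.64$, a contradiction. ∎
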